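\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{A logarithmic lower bound for the space-time relaxation\\ of $L^1$ optimal control problems with two wave speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend Kampschulte's space-time relaxation to $L^1$-coercive control problems for systems of wave equations on the line, with constant speeds and Lipschitz data. We then ask how closely controls of amplitude at most $M$ can approach the relaxed minimum. For ODEs the error is $O(1/M)$, and for one wave speed we show that it still decays polynomially. For any two different speeds, an explicit problem with three linear equations has an error of exact order $1/\log M$. If the ratios of the speeds are algebraic, no problem in our class is worse than this by more than a factor $(\log\log M)^2$. Some condition on the speeds is necessary: for one fixed problem, any prescribed rate fails on a residual set of ratios.
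\end{abstract}

\section{Introduction}

We study control problems of the form
\begin{equation}\label{eq:problem}
\begin{aligned}
\text{Minimize }&\F(u):=\int_Q f(t,x,y,u)\,dt\,dx+\int_I g(y(T,x))\,dx\\
\text{where }&c_j^{-1}\partial_t^2y_j-c_j\partial_x^2y_j=2\cdot 1_Q\,A_j(t,x,y,u)\quad\text{on }(0,T)\times\R,\quad j=1,\dots,m,\\
&y(0,\cdot)=\partial_ty(0,\cdot)=0,
\end{aligned}
\end{equation}
in which $f$ grows linearly in $u$. Minimizing sequences are bounded only in $L^1(Q)$, and they may concentrate in both time and space.

For ordinary differential equations, Kru\v{z}\'ik and Roub\'i\v{c}ek \cite{KR} relaxed such problems by DiPerna--Majda measures. Kampschulte \cite{K} instead uses a new parameter $s$, a speed of time $\tilde v=dt/ds$ and a control $\tilde u=\tilde v u$, a change of variables that goes back to \cite{Ri,W,BR}. The new controls are bounded, the order of simultaneous concentrations is retained, and a minimizer exists as a Young measure. It is also cheap to return to the original problem. On a parameter interval $[0,S]$, replace $\tilde v$ by $(1-\frac{S}{TM})\tilde v+\frac1M$. Then $|\tilde u/\tilde v|\le M$, and for Lipschitz data Gronwall's inequality shows that the energy changes by $O(1/M)$.

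Section 5 of \cite{K} proposes to use the method for PDEs and illustrates this with a heat equation. We determine how much of the picture above survives for \eqref{eq:problem}. An exact relaxation with bounded controls and Lipschitz states still exists. With two speeds, however, approaching its minimum to within $\eps$ can require amplitudes exponential in $1/\eps$, or worse.

The closest earlier work that we know is of two kinds. Trautmann, Vexler and Zlotnik \cite{TVZ} treat the wave equation with measure-valued controls. Their problems are convex and their controls are square integrable in time, so the order of concentrations plays no role. Fusco, Motta and Vinter \cite{FMV} adapt the change of time to equations with a delay, and show that the relative timing of impulses one delay apart matters. For waves the same effect occurs in every characteristic direction. Our lower bounds arise because the orders in these directions cannot be chosen independently.

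\subsection{Two wave speeds: Developing an example}

Let $K_ca$ denote the solution of $c^{-1}\partial_t^2y-c\,\partial_x^2y=2\cdot1_Qa$ with zero initial data. For $p=(t,x)$ and $q=(t',x')$ write $q\prec_cp$ if $|x-x'|<c(t-t')$. D'Alembert's formula reads
\[
(K_ca)(p)=\int_{Q\cap\{q\prec_cp\}}a(q)\,dq .
\]

\begin{example}\label{ex:main}
Let $Q=(0,3)\times(-2,2)$, $T=6$, $I=(-\frac12,\frac12)$ and $c\ge1$. For scalar controls $a,b$ consider
\begin{align*}
\text{Minimize }&\int_Q\big(1+|w-1|+|y-w|+|z-w|\big)|a|+(1+|z|)|b|\,dt\,dx\\
&\qquad+4\int_I|w(T,x)-1|+|y(T,x)-1|\,dx\\
\text{where }&w=K_1a,\qquad y=K_1b,\qquad z=K_cb .
\end{align*}
\end{example}

The infimum is $5/2$. To approach it, $a$ and $b$ have to be close to probability densities. The term $|w-1|$ then places $a$ along the world line of an observer who moves with speed less than $1$ and whose clock is $w$. The term $|z||b|$ asks that no part of $b$ can send a signal to another part. The remaining two terms ask that the observer receives the signals of $b$ in step with the clock, at both speeds.

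For $c=1$ this is easy. Put $a$ on a strip of width $1/M$ around $[1,2]\times\{0\}$ and $b$ on such a strip around $\{1\}\times[0,1]$. The error is $O(1/M)$. For $c>1$, the two signals from $(1,x)$ arrive after the times $x/c$ and $x$, and the clock should hardly move in between. This suggests spreading the mass over $K$ geometrically separated scales, with an error $1/K$ and an amplitude exponential in $K$. We will prove that no control does essentially better.

\subsection{Outline}

Write
\[
V:=\inf_{u\in L^1}\F(u),\qquad V_M:=\inf_{\|u\|_\infty\le M}\F(u).
\]
All results are under the Lipschitz and coercivity assumptions of Definition \ref{def:ass}. In Section \ref{sec:relax} we construct the relaxation and show that its minimum is $V$ (Theorem \ref{thm:relax}). Section \ref{sec:lower} contains the main result: in Example \ref{ex:main}, $V_M-V$ is comparable to $1/\log M$ for every $c>1$ (Theorem \ref{thm:lower}). By rescaling time this covers any two different speeds. In Section \ref{sec:upper} we prove a polynomial upper bound for one speed, and the bound $C(\log\log M)^2/\log M$ for speeds with algebraic ratios (Theorem \ref{thm:upper}). Section \ref{sec:slow} shows that no rate holds for all ratios (Theorem \ref{thm:slow}).

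\subsection{Notation}

The characteristic coordinates are $\ell_{2j-1}(t,x):=c_jt+x$ and $\ell_{2j}(t,x):=c_jt-x$. Thus $q\prec_{c_j}p$ means that $\ell_i(q)<\ell_i(p)$ for $i=2j-1,2j$. We compactify the control space $\R^d$ by
\[
\Sigma:=\{(\tilde v,\tilde u)\in[0,1]\times\R^d:\tilde v+|\tilde u|=1\},\qquad\sigma(u):=\frac{(1,u)}{1+|u|}.
\]
The arrow $\rightharpoonup$ denotes weak convergence of finite measures. Constants $C$ may change from line to line and may depend on the problem, including its speeds.

\subsection{The general problem and its assumptions}

In \eqref{eq:problem}, $Q\subset(0,T)\times\R$ is a bounded open rectangle, $I$ is a bounded interval and $0<c_1<\dots<c_m$. Each block $y_j$ of $y\in\R^n$ may be a vector. Following \cite{K}, we set $\tilde A(p,y,\tilde v,\tilde u):=\tilde vA(p,y,\tilde u/\tilde v)$ for $\tilde v>0$ and define $\tilde f$ in the same way. Both are $1$-homogeneous in $(\tilde v,\tilde u)$.

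\begin{definition}[Standing assumptions]\label{def:ass}
The functions $\tilde A$ and $\tilde f$ extend continuously to $\overline Q\times\R^n\times\Sigma$. On this set $\tilde A$ is bounded and Lipschitz, and $\tilde f$ is locally Lipschitz. There is $c_0>0$ with $f\ge c_0(|u|-1)$. The function $g$ is locally Lipschitz and bounded below.
\end{definition}

The state equation is understood as $y_j=K_{c_j}A_j(\cdot,y,u)$. By Picard iteration in $t$ it has a unique solution for each $u\in L^1$, and $\|y\|_\infty\le C\int_Q(1+|u|)$. A bound on $\F(u)$ gives a bound on $\|u\|_1$.

\section{Space-time relaxed wave equations}\label{sec:relax}

\subsection{Relaxed controls and states}

We use one new parameter for each characteristic coordinate. For $u\in L^1$ let
\[
s_i(p):=\int_{Q\cap\{\ell_i(q)<\ell_i(p)\}}(1+|u(q)|)\,dq,\qquad i=1,\dots,2m .
\]
Let $\mu_u$ be the image of $(1+|u|)\,dp$ under $p\mapsto(p,\sigma(u(p)),s(p))$. This is a measure on $Z:=\overline Q\times\Sigma\times[0,\infty)^{2m}$, whose points we denote by $\zeta=(p,\sigma,s)$.

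\begin{definition}[Patterns]
A \emph{pattern} is a finite set of labels with relations $<_1,\dots,<_{2m}$. A \emph{realization} is a family of points $q_\alpha\in\R^2$ such that $\alpha<_i\beta$ implies $\ell_i(q_\alpha)<\ell_i(q_\beta)$.
\end{definition}

Translations, positive dilations and small perturbations preserve realizations.

\begin{definition}[Relaxed controls]\label{def:relaxed}
A measure $\mu\ge0$ on $Z$ with finite mass $S$ is a \emph{relaxed control} if the following hold.
\begin{enumerate}
\item Each $s_i$-marginal of $\mu$ is Lebesgue measure on $[0,S]$.
\item The $p$-marginal of $\tilde v\mu$ is Lebesgue measure on $Q$.
\item If $\zeta,\zeta'\in\supp\mu$ and $s_i<s_i'$, then $\ell_i(p)\le\ell_i(p')$.
\item Every finite subset of $\supp\mu$, with the relations $s_i<s_i'$, is a realizable pattern.
\end{enumerate}
Its state $\tilde y:[0,\infty)^{2m}\to\R^n$, final state $y^T$ and energy are given by
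\begin{align}
\tilde y_j(s)&=\int_{\{s'_{2j-1}<s_{2j-1},\ s'_{2j}<s_{2j}\}}\tilde A_j(p',\tilde y(s'),\sigma')\,d\mu(\zeta'),\label{eq:state}\\
y_j^T(x)&:=\int_{\{p\prec_{c_j}(T,x)\}}\tilde A_j(p,\tilde y(s),\sigma)\,d\mu(\zeta),\notag\\
\tilde\F(\mu)&:=\int_Z\tilde f(p,\tilde y(s),\sigma)\,d\mu(\zeta)+\int_Ig(y^T(x))\,dx .\notag
\end{align}
\end{definition}

\begin{lemma}[Relaxed states and compactness]\label{lem:compact}
Equation \eqref{eq:state} has a unique bounded Borel solution, which is Lipschitz with a constant independent of $\mu$. Every $\mu_u$ is a relaxed control, and $\tilde\F(\mu_u)=\F(u)$. The relaxed controls of mass at most $S_0$ form a weakly compact set on which $\tilde\F$ is continuous.
\end{lemma}

\begin{proof}
Let $\zeta,\zeta'\in\supp\mu$ with $s_i'<s_i$ for $i=2j-1,2j$. A realization of this pair satisfies $q'\prec_{c_j}q$, hence $q'\prec_{c_m}q$, and so $s'_{2m}\le s_{2m}$. By condition 1, the right hand side of \eqref{eq:state} is therefore a contraction on bounded Borel functions on $\supp\mu$ in the norm $\sup e^{-\lambda s_{2m}}|\tilde y|$, for $\lambda$ large. The equation then determines $\tilde y$ everywhere. Condition 1 also gives $|\tilde y(s)-\tilde y(s')|\le C|s-s'|$.

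The measure $\mu_u$ satisfies conditions 1--3 by construction, and the points $p$ themselves provide the realizations in condition 4. On $Q$ the functions $s_i$ and $\ell_i$ induce the same order. Hence $\tilde y(s(p))$ is the classical state, and the energies agree.

Let $\mu_k\rightharpoonup\mu$ be relaxed controls of mass at most $S_0$. They live on a fixed compact set, and conditions 1 and 2 pass to the limit. So do conditions 3 and 4, because each point of $\supp\mu$ is a limit of points of $\supp\mu_k$ and strict inequalities persist for large $k$. By Arzel\`a--Ascoli, a subsequence of the states converges uniformly on $[0,S_0]^{2m}$. The domain of integration in \eqref{eq:state} has $\mu$-null boundary, so the limit is the state of $\mu$. The cone with vertex $(T,x)$ has $\mu$-null boundary for all but countably many $x$. Thus the final states converge boundedly almost everywhere, and $\tilde\F(\mu_k)\to\tilde\F(\mu)$.
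\end{proof}

\subsection{Recovery and existence}

\begin{proposition}[Recovery by classical controls]\label{prop:recovery}
For every relaxed control $\mu$ there are $u_k\in L^1$ with $\mu_{u_k}\rightharpoonup\mu$.
\end{proposition}

\begin{proof}
Let $\mu^0$ and $\mu^\infty$ be the restrictions of $\mu$ to $\{\tilde v>0\}$ and $\{\tilde v=0\}$. By condition 2 the $p$-marginal of $\mu^0$ is absolutely continuous. Put $F_i(r):=\mu\{\ell_i(p')<r\}$. For $\zeta\in\supp\mu$, condition 3 gives the inclusions $\{\ell_i(p')<\ell_i(p)\}\subset\{s_i'\le s_i\}$ and $\{s_i'<s_i\}\subset\{\ell_i(p')\le\ell_i(p)\}$ within $\supp\mu$. With condition 1 this yields
\begin{equation}\label{eq:ranks}
F_i(\ell_i(p))\le s_i\le F_i(\ell_i(p)+),\qquad s_i=\mu^0\{\ell_i(p')<\ell_i(p)\}+\mu^\infty\{s_i'<s_i\}.
\end{equation}

The image of $\tilde v\mu^0$ under $(p,\tilde u/\tilde v)$ is a Young measure with finite first moment. Every such Young measure is generated by an equi-integrable sequence $u_k^0$ \cite[Ch.~7]{P}. The $(p,\sigma)$-marginals of $\mu_{u_k^0}$ then converge to that of $\mu^0$.

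Let $\theta:=\mu^\infty(Z)$. If $\theta=0$, we take $u_k=u_k^0$ and there are no discs in what follows. Otherwise a typical independent sample from $\mu^\infty/\theta$ gives points $\zeta^\alpha=(p^\alpha,(0,\tilde u^\alpha),s^\alpha)\in\supp\mu$ with $\frac\theta k\sum_{\alpha\le k}\delta_{\zeta^\alpha}\rightharpoonup\mu^\infty$, such that for each $i$ the numbers $s_i^\alpha$ are distinct. Realize the first $k$ of them by points $q^\alpha\in Q$. By condition 3, the points $(1-\frac1k)p^\alpha+\frac1kq^\alpha\in Q$ form another realization. Choose discs $B^\alpha\subset Q$ around them, of radius at most $1/k$, so small that for each $i$ the intervals $\ell_i(B^\alpha)$ are disjoint and that $\int_{\bigcup B^\alpha}(1+|u_k^0|)\le1/k$. Set
\[
u_k:=\frac{\theta\,\tilde u^\alpha}{k|B^\alpha|}\ \text{ on }B^\alpha,\qquad u_k:=u_k^0\ \text{ elsewhere.}
\]

For $p\in B^\alpha$, the parameter $s_i(p)$ belonging to $u_k$ equals
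\[
\int_{Q\cap\{\ell_i(q)<\ell_i(p)\}}(1+|u_k^0|)\,dq+\frac\theta k\,\#\{\beta\le k:s_i^\beta<s_i^\alpha\}+O(1/k).
\]
The two distribution functions appearing here have continuous limits, so they converge uniformly. By \eqref{eq:ranks} we get $s_i(p)=s_i^\alpha+o(1)$ uniformly in $\alpha$. Also $\sigma(u_k)=(0,\tilde u^\alpha)+o(1)$ on $B^\alpha$. Hence the part of $\mu_{u_k}$ coming from the discs converges to $\mu^\infty$.

It follows that the $p$-marginals of $\mu_{u_k}$ converge to that of $\mu$. Their distribution functions in $\ell_i$ therefore satisfy $F_{k,i}(r_k)\to F_i(r)$ whenever $r_k\to r$ and $F_i$ is continuous at $r$. For $\mu^0$-almost every $\zeta$, the number $\ell_i(p)$ is such a continuity point, and $s_i=F_i(\ell_i(p))$ by \eqref{eq:ranks}. By the continuous mapping theorem, the remaining part of $\mu_{u_k}$ converges to $\mu^0$.
\end{proof}

\begin{theorem}[Exactness of the relaxation]\label{thm:relax}
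Under Definition \ref{def:ass}, $\tilde\F$ attains its minimum among relaxed controls, and this minimum equals $V$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:recovery} and Lemma \ref{lem:compact} give $\tilde\F\ge V$. A minimizing sequence $u_k$ is bounded in $L^1$, and any limit point of $\mu_{u_k}$ has energy $V$.
\end{proof}

\begin{remark}[On a single speed]
For $m=1$, the functions $\ell_1,\ell_2$ are coordinates, so condition 4 always holds. Condition 3 says that $\ell_i(p)$ is almost everywhere a nondecreasing function of $s_i$. We then have the time change of \cite{K} in each of two variables. The $(s_1,s_2)$-marginal of $\mu$ is, up to scaling, a limit of permutations in the sense of \cite{HKMRS}. For every $m$, the $(p,\sigma)$-marginal is the DiPerna--Majda measure.
\end{remark}

\section{Bounded controls: The logarithmic lower bound}\label{sec:lower}

In this section $Q,T,I$ are those of Example \ref{ex:main}. For $x\in I$ the cone $\{q\prec_1(T,x)\}$ contains $Q$, so $(K_1a)(T,x)=\int a$. With $w=K_1a$ define
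\[
D(a):=\int_Q(1+|w-1|)|a|+4\Big|\int_Qa-1\Big|-\frac32,\qquad W(t,x):=\int_{Q\cap\{t'<t\}}|a| .
\]

\begin{lemma}[Clocks]\label{lem:clock}
We have $D(a)\ge|\,\|a\|_1-1|+|\int a-1|$. If $a$ is a probability density, then $W$ is uniformly distributed on $[0,1]$ under $a$, we have $w\le W$, and $D(a)=\int(W-w)a$. In this case two independent points with density $a$ are $\prec_1$-incomparable with probability $2D(a)$.
\end{lemma}

\begin{proof}
Let $r=\|a\|_1$. The image of $|a|\,dp$ under $W$ is Lebesgue measure on $[0,r]$, and $w\le W$. So the first integral in $D$ is at least $r+\int_0^r(1-s)^+ds$. This equals $r+\frac12$ for $r\ge1$. For $r<1$ it is at least $\frac32-\frac32(1-r)$, while $|\int a-1|\ge1-r$. The inequality follows in both cases. For a probability density, $D(a)=\frac12-\int wa$ and $\int Wa=\frac12$, and two independent points are comparable with probability $2\int wa$.
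\end{proof}

The energy of Example \ref{ex:main} satisfies
\begin{equation}\label{eq:excess}
\F-\frac52=D(a)+\Big[\|b\|_1+4\Big|\int b-1\Big|-1\Big]+\int(|y-w|+|z-w|)|a|+\int|z||b| ,
\end{equation}
where the bracket is at least $|\,\|b\|_1-1|+|\int b-1|$. In particular, all four terms are nonnegative. The next lemma is the geometric reason for the separation of scales.

\begin{lemma}[Exponential spreading]\label{lem:spread}
Let $c>1$ and let $q_1,\dots,q_K$ be pairwise $\prec_c$-incomparable. Suppose that for each $k<K$ there is a point $p$ with $q_1,\dots,q_k\prec_1p$ and $q_{k+1}\not\prec_cp$. Then the diameter $d_k$ of the set of $x$-coordinates of $q_1,\dots,q_k$ satisfies
\[
d_{k+1}\ge\vartheta\,d_k,\qquad\vartheta:=\frac{(c+1)^2}{4c}>1 .
\]
\end{lemma}

\begin{proof}
Write $p=(t,x)$ and $q_{k+1}=(t',x')$. After a reflection, $x'\ge x$. Let $(t_-,x_-)$ and $(t_+,x_+)$ be the leftmost and rightmost of $q_1,\dots,q_k$, and put $\tau:=t-t_+>|x-x_+|$. Since $c|t_+-t_-|\le d_k$,
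\[
d_k\le|x_+-x|+|x-x_-|<\tau+(t-t_-)\le2\tau+d_k/c .
\]
Next, adding $c(t-t')\le x'-x$ and $c(t'-t_+)\le|x'-x_+|$ gives
\[
c\tau\le(x_+-x)+2(x'-x_+)^+<\tau+2(x'-x_+)^+ .
\]
Hence $x'-x_+>\frac{c-1}2\tau\ge\frac{(c-1)^2}{4c}d_k$.
\end{proof}

A control with small energy satisfies the hypotheses of this lemma only on average. We extract an exact configuration by the deletion method of probabilistic combinatorics.

\begin{theorem}[Logarithmic convergence]\label{thm:lower}
In Example \ref{ex:main} with $c>1$ we have $V=5/2$, and there is $C=C(c)$ such that
\[
\frac1{C\log M}\le V_M-V\le\frac C{\log M}\qquad\text{for all }M\ge2 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: The upper bound.} Let $\rho_k:=(4c)^{k-K-1}$ for $k=1,\dots,K$. Let $a$ and $b$ be the uniform probability densities on the discs of radius $\rho_1/10$ around the points $(1+2\rho_k,0)$ and $(1,\rho_k)$, respectively. On the $k$-th disc of $a$ we have $y=z=k/K$ and $w,W\in[\frac{k-1}K,\frac kK]$. On the discs of $b$ we have $z\le1/K$. By \eqref{eq:excess}, $\F\le\frac52+\frac4K$, and the amplitude is at most $100(4c)^{2K}$. This proves $V=5/2$ and the upper bound.

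\emph{Step 2: Normalization.} Take a control of amplitude at most $M$ with $\F=\frac52+\eps_0$, where we may assume $\eps_0\le\frac12$. Replace $a$ by $|a|/\|a\|_1$ and $b$ by $|b|/\|b\|_1$. By \eqref{eq:excess} and Lemma \ref{lem:clock}, this changes each of them by at most $2\eps_0$ in $L^1$. Since $\|K_ca\|_\infty\le\|a\|_1$, the energy is Lipschitz on bounded subsets of $L^1$. We obtain probability densities $a,b\le2M$ with
\[
\eps:=\int(W-w+|y-w|+|z-w|)\,a+\int zb\le C\eps_0 .
\]
Let $N\ge8$ be an integer and suppose that $\eps\le1/(4000N)$. We will show that
\begin{equation}\label{eq:growth}
\vartheta^{N/4-2}\le120N\sqrt M .
\end{equation}
This fails for $N=\lceil C\log M\rceil$ with a suitable $C=C(c)$, which proves the lower bound.

\emph{Step 3: Sampling.} Put $L:=4N+1$. For $\alpha=0,\dots,N$, draw $p_\alpha$ from $a$ conditioned on the set $\{4\alpha<LW<4\alpha+1\}$, which has mass $1/L$. Draw $q_1,\dots,q_L$ from $b$. All points are independent. A \emph{defect} is one of the following:
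\begin{enumerate}
\item a point $p_\alpha$ with $|y(p_\alpha)-W(p_\alpha)|>1/L$;
\item a $\prec_1$-incomparable pair $\{p_\alpha,p_\beta\}$, $\alpha\ne\beta$;
\item a $\prec_c$-comparable pair $\{q_\alpha,q_\beta\}$;
\item a pair with $q_\beta\prec_cp_\alpha$ but $q_\beta\not\prec_1p_\alpha$.
\end{enumerate}
The expected numbers of these are at most $L^2\int|y-W|a$, $L^2D(a)$, $L^2\int zb$ and $L^2\int(z-y)a$, respectively. So the total number $X$ of defects has $\mathbb EX\le4L^2\eps$. Mark all points that occur in a defect. There are at most $2X$ of them.

\emph{Step 4: Deletion.} The unmarked $p_\alpha$ form a $\prec_1$-chain in the order of their indices. For $1\le\alpha\le N$ let
\[
R_\alpha:=\{q\prec_1p_\alpha\}\setminus\{q\prec_1p_{\alpha-1}\}.
\]
The sets $R_\alpha$ for which $p_{\alpha-1}$ and $p_\alpha$ are unmarked are pairwise disjoint. Each has $b$-mass $y(p_\alpha)-y(p_{\alpha-1})\ge1/L$. Call $\alpha$ \emph{useful} if $p_{\alpha-1},p_\alpha$ are unmarked and $R_\alpha$ contains an unmarked $q_\beta$.

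Let $X'$ count the $\alpha$ for which $R_\alpha$ has $b$-mass at least $1/L$ but contains no $q_\beta$. By independence, $\mathbb EX'\le N(1-1/L)^L\le N/e$. Each marked point spoils at most two indices, so the number $K$ of useful indices is at least $N-4X-X'$. As $L\le5N$,
\[
\mathbb EK\ge N-16L^2\eps-N/e\ge N/2 .
\]
Since $K\le N$, we have $K\ge N/4$ with probability at least $1/3$. The probability that two of the $q_\beta$ are closer than $r:=1/(4L\sqrt M)$ is at most $\pi L^2Mr^2<1/3$. Fix a sample with $K\ge N/4$ and with no such close pair.

For each useful $\alpha$ choose an unmarked $q_\beta\in R_\alpha$, and list these points by increasing $\alpha$. They are pairwise $\prec_c$-incomparable. If $\alpha$ is the $k$-th useful index, the first $k$ points are $\prec_1p_\alpha$ and the next one is not. There is no defect of the fourth kind among unmarked points, so the next one is not $\prec_cp_\alpha$ either. Lemma \ref{lem:spread} applies, and $d_2\ge r/\sqrt2$ because the first two points are incomparable. Since $d_K\le4$, we get \eqref{eq:growth}.
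\end{proof}

\begin{remark}[On the source of the loss]
In Example \ref{ex:main} the equations are linear and uncoupled, there are no constraints, and $f$ is independent of $(t,x)$ and is a norm in the control. Convexity in the control therefore does not prevent the slow convergence.
\end{remark}

\section{Upper bounds: One speed and algebraic speeds}\label{sec:upper}

We now show that Example \ref{ex:main} is nearly the worst case for algebraic ratios. We replace the large values of a control by few impulses, and then move these apart while keeping their orders.

Let $\Lambda(N)\ge1$ be the least number with the following property. Every realizable pattern with at most $N$ labels has a realization with $|q_\alpha|\le\Lambda(N)$ in which all required differences $\ell_i(q_\beta)-\ell_i(q_\alpha)$ are at least $1$. This is an analogue, for fixed directions, of the intrinsic spread of an order type \cite{GPS}.

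\begin{lemma}[Size of realizations]\label{lem:Lambda}
If $m=1$, then $\Lambda(N)\le CN$. If all $c_j/c_1$ are algebraic, then $\Lambda(N)\le C^N$.
\end{lemma}

\begin{proof}
By perturbing a realization we can extend each $<_i$ to a total order. If $m=1$, take the two ranks of $\alpha$ as $\ell_1(q_\alpha)$ and $\ell_2(q_\alpha)$.

In the second case rescale time so that $c_1=1$. The conditions $q_1=0$ and $\ell_i(q_\beta-q_\alpha)\ge1$ for $\alpha<_i\beta$ define a nonempty polyhedron in $\R^{2N-2}$. It contains no line, so it has a vertex. This vertex solves a nonsingular linear system with right hand side $(1,\dots,1)$. Each row has at most four nonzero entries, all of the form $\pm1$ or $\pm c_j$. By Hadamard's inequality, the numerators in Cramer's rule and all conjugates of the determinant $\Delta$ are bounded by $C^N$. Choose a positive integer $k$ such that all $kc_j$ are algebraic integers. Then $k^{2N}\Delta$ is a nonzero algebraic integer in a fixed number field, so its norm has modulus at least $1$. Hence $|\Delta|\ge C^{-N}$, and the claim follows.
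\end{proof}

\begin{proposition}[Recovery by bounded controls]\label{prop:bounded}
For every $S_0$ there is $C$ with the following property. If $\int_Q(1+|u|)\le S_0$, $h\ge1$ is an integer and $\eps=2^{-h}$, then there is a control $\hat u$ with
\[
|\F(\hat u)-\F(u)|\le Ch\eps,\qquad\|\hat u\|_\infty\le C\eps^{-6}\Lambda(Ch/\eps)^2 .
\]
\end{proposition}

\begin{proof}
Let $y$ be the state of $u$, let $E:=\{|u|>1/\eps\}$, and let $\nu$ be the restriction of $(1+|u|)\,dp$ to $E$. We may assume $\nu\ne0$. The function $G(p):=(1,\tilde A,\tilde f)(p,y(p),\sigma(u(p)))$ is bounded by $C$.

\emph{Step 1: Few impulses.} We use a dyadic decomposition that is standard in discrepancy theory \cite{Ma}. For each $j$ and each $l=0,\dots,h$, cut the plane along lines $\ell_{2j-1}=\text{const}$ into $2^l$ half-open strips of equal $\nu$-mass, each level refining the previous one. Cut each strip of level $l$ along lines $\ell_{2j}=\text{const}$ into $2^{h-l}$ half-open cells of mass $\eps\nu(E)$. There are $m(h+1)2^h$ cells in total.

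Richter's theorem \cite{Ric} states that the integrals of $k$ real functions against a finite positive measure can be reproduced by a positive measure with at most $k$ atoms. So there is $\nu'=\sum_{\alpha\le N}\theta_\alpha\delta_{p_\alpha}$, with $p_\alpha\in E$ and $N\le Ch/\eps$, for which $G$ has the same integral over every cell as for $\nu$. In particular, each cell keeps its mass. An open or closed backward cone $U$ of speed $c_j$ is a disjoint union of whole cells and of parts of at most $h+1$ cells. Therefore
\begin{equation}\label{eq:disc}
\Big|\int_UG\,d(\nu-\nu')\Big|\le Ch\eps,\qquad\nu'(\partial U)\le Ch\eps ,
\end{equation}
where the second bound follows by comparing the open and the closed cone. Also $\int G\,d\nu=\int G\,d\nu'$.

\emph{Step 2: Separating the impulses.} A small perturbation of the $p_\alpha$ gives a realizable pattern of total orders which extend the strict inequalities between the $\ell_i(p_\alpha)$. Realize it by points $q_\alpha$ in a fixed compact subset of $Q$, with differences at least $1/(C\Lambda(N))$. Put $\delta:=\eps^3$. Let $B_\alpha$ be the disc of radius $\delta/(C'\Lambda(N))$ around $(1-\delta)p_\alpha+\delta q_\alpha$, and let $|B|$ be its area. For $C'$ large, the discs lie in $Q$, and for each $i$ the intervals $\ell_i(B_\alpha)$ are disjoint and ordered as in the pattern. Each $B_\alpha$ lies within $C\delta$ of $p_\alpha$. Write $\sigma(u(p_\alpha))=\sigma_\alpha=(\tilde v_\alpha,\tilde u_\alpha)$, so that $\tilde v_\alpha\le\eps$, and define
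\[
(\hat u,\bar y):=\begin{cases}(\theta_\alpha\tilde u_\alpha/|B|,\ y(p_\alpha))&\text{on }B_\alpha,\\ (u1_{Q\setminus E},\ y)&\text{elsewhere.}\end{cases}
\]
Then $\hat u$ has the required amplitude, and $\|\hat u\|_1\le C$.

\emph{Step 3: $\bar y$ is an approximate state.} Let $F$ stand for $A$ or $f$. By homogeneity and Lipschitz continuity, on $B_\alpha$ we have
\[
|B|\,F(q,\bar y,\hat u)=\tilde F(q,y(p_\alpha),|B|,\theta_\alpha\tilde u_\alpha)=\theta_\alpha\tilde F(p_\alpha,y(p_\alpha),\sigma_\alpha)+O(|B|+\theta_\alpha\eps).
\]
Since $|E|\le C\eps$ and $N|B|/\eps\le Ch\eps$, every measurable $U\subset Q$ satisfies
\begin{equation}\label{eq:compare}
\int_UF(q,\bar y,\hat u)\,dq=\int_{U\setminus E}F(q,y,u)\,dq+\sum_\alpha\frac{|U\cap B_\alpha|}{|B|}\,\theta_\alpha\tilde F(p_\alpha,y(p_\alpha),\sigma_\alpha)+O(h\eps).
\end{equation}
Consider the residual $r_j:=\bar y_j-K_{c_j}A_j(\cdot,\bar y,\hat u)$, and apply \eqref{eq:compare} to $U=Q\cap\{q\prec_{c_j}p\}$. Let $H$ be the union of the strips $\{|\ell_i-\ell_i(p_\alpha)|\le C\delta\}$, with $C$ so large that each contains the corresponding $B_\alpha$. There are three cases.

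If $p\notin H$, then $U$ contains or misses $B_\alpha$ according to whether it contains $p_\alpha$. So $r(p)=O(h\eps)$ by \eqref{eq:disc}.

If $p\in B_\alpha$, compare with the cone with vertex $p_\alpha$. The integral over $U\setminus E$ changes by $O(\delta/\eps)$. Strict orders are preserved, so $B_\beta\subset U$ if $p_\beta$ lies in that open cone, and $B_\beta\cap U=\emptyset$ if $p_\beta$ lies outside its closure. Again \eqref{eq:disc} gives $r(p)=O(h\eps)$.

On the rest of $H\cap Q$ we have $|r|\le C$, and this set has mass $O(N\delta/\eps)=O(h\eps)$ for the measure $\hat\nu:=(1+|\hat u|)\,dp$. Altogether, $\int_Q|r|\,d\hat\nu\le Ch\eps$.

\emph{Step 4: The energy.} Let $\hat y$ be the state of $\hat u$, and put $\Phi(t):=\int_{Q\cap\{t'<t\}}|\hat y-\bar y|\,d\hat\nu$. Then $|\hat y-\bar y|(t,x)\le|r(t,x)|+C\Phi(t)$. Integrating and using Gronwall's inequality gives $\Phi(T)\le Ch\eps$. With \eqref{eq:compare} for $U=Q$, the running costs differ by $O(h\eps)$. The final states differ by $O(h\eps)$ whenever $(T,x)\notin H$. The remaining $x$ have measure $O(N\delta)$, and all states are bounded. So the final costs also differ by $O(h\eps)$.
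\end{proof}

\begin{theorem}[Rates of convergence]\label{thm:upper}
Under Definition \ref{def:ass}, the following hold for all large $M$.
\begin{enumerate}
\item If $m=1$, then $V_M-V\le CM^{-1/9}$.
\item If all $c_j/c_1$ are algebraic, then $V_M-V\le C(\log\log M)^2/\log M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:bounded} to a control with $\F(u)\le V+2^{-h}$. By coercivity, $S_0$ does not depend on $h$. By Lemma \ref{lem:Lambda}, we obtain $V_M-V\le Ch2^{-h}$ as soon as $M\ge Ch^22^{8h}$ in the first case, and as soon as $\log M\ge Ch2^h$ in the second. Take the largest admissible $h$.
\end{proof}

\section{Transcendental speeds: No rate at all}\label{sec:slow}

From now on the speeds are $1$ and $c>1$, so that $\ell_1,\dots,\ell_4$ are $t+x$, $t-x$, $ct+x$ and $ct-x$. We construct a problem whose infimum vanishes exactly when $c$ is transcendental. Bounded controls cannot distinguish very close speeds, and this will force slow convergence.

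\subsection{Patterns that detect polynomials}

Encoding arithmetic by configurations of points is an idea of von Staudt, familiar from Mn\"ev's universality theorem \cite{Mn}. Put $\lambda:=\frac{c-1}{c+1}$ and $\kappa:=\lambda^2$. Then $\kappa$ is a cross ratio of the four characteristic directions, and it is algebraic if and only if $c$ is. Transcendental cross ratios play a related role in tomography \cite{GM}.

\begin{lemma}[Polynomial patterns]\label{lem:poly}
For every nonzero integer polynomial $P$ there is a pattern, independent of $c$, which is realizable if and only if $P(\kappa)\ne0$.
\end{lemma}

\begin{proof}
Write $\xi=\ell_1$ and $\eta=\ell_2$. Then $\ell_3$ and $\ell_4$ are positive multiples of $\xi+\lambda\eta$ and $\xi+\lambda^{-1}\eta$. Fix $\lambda'\in\{\lambda,\lambda^{-1}\}$. Given points $q_1,\dots,q_4$, require of four new points $r_1,\dots,r_4$ that
\begin{gather*}
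\xi(q_1)<\xi(r_1),\qquad\xi(r_2)<\xi(q_2),\qquad\xi(r_3)<\xi(q_3),\qquad\xi(q_4)<\xi(r_4),\\
\eta(r_3)<\eta(r_1),\qquad\eta(r_2)<\eta(r_4),\qquad(\xi+\lambda\eta)(r_2-r_1)>0,\qquad(\xi+\lambda'\eta)(r_3-r_4)>0 .
\end{gather*}
These conditions imply
\[
\xi(q_1-q_2)<\lambda\,\eta(r_2-r_1)<\lambda\,\eta(r_4-r_3)<\tfrac\lambda{\lambda'}\,\xi(q_3-q_4).
\]
Conversely, suppose that the first term is smaller than the last. Choose $\tau$ with $\xi(q_1-q_2)/\lambda<\tau<\xi(q_3-q_4)/\lambda'$. In the coordinates $(\xi,\eta)$, the points
\[
(\xi(q_1)+\eps,0),\quad(\xi(q_2)-\eps,\tau),\quad(\xi(q_3)-\eps,-\eps),\quad(\xi(q_4)+\eps,\tau+\eps)
\]
satisfy all conditions for small $\eps>0$. The factor $\lambda/\lambda'$ is $1$ or $\kappa$. By chaining this construction through new pairs of points, we can therefore impose exactly the inequality $\xi(q_1-q_2)<\kappa^k\xi(q_3-q_4)$, for any $k\ge0$.

Write $P(X)^2=\sum_{l=1}^L\epsilon_lX^{k_l}$ with $\epsilon_l=\pm1$, allowing repetitions. On points $o,o',p_0,\dots,p_L$ impose
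\[
\xi(o)<\xi(o'),\qquad\xi(p_0)<\xi(p_L),\qquad\xi(p_l-p_{l-1})<\epsilon_l\kappa^{k_l}\xi(o'-o)\quad(1\le l\le L),
\]
where a negative sign is obtained by exchanging $o$ and $o'$. This system is solvable if and only if $P(\kappa)^2>0$.
\end{proof}

\subsection{One problem for all patterns}

Let $J_1,J_2,\dots$ be the label sets of these patterns, and let $J$ be their disjoint union. For $\alpha\in J_\nu$ put $\theta_\alpha:=2^{-\nu}/\#J_\nu$ and $e_\alpha:=\theta_\alpha(1,\omega_\alpha)\in\R\times\R^2$, where the unit vectors $\omega_\alpha$ are chosen below. A superscript $0$ denotes the first coordinate in $\R\times\R^2$.

An enumeration of $J$ is \emph{$i$-compatible} if it lists $J_1,J_2,\dots$ in turn and respects $<_i$ on each of them. It defines a path $\gamma:[0,1]\to\R^3$ which starts at $0$, has the successive edges $e_\alpha$, and satisfies $\gamma^0(s)=s$. Let $\Gamma_i$ be the union of the images of these paths. It is nonempty, since all patterns are realizable for transcendental $c$. It is compact, since each $J_\nu$ contributes finitely many segments and these accumulate only at $\sum_Je_\alpha$.

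\begin{lemma}[Paths determine orders]\label{lem:paths}
The $\omega_\alpha$ can be chosen pairwise distinct and such that every continuous $\gamma:[0,1]\to\Gamma_i$ with $\gamma^0(s)=s$ is the path of an $i$-compatible enumeration.
\end{lemma}

\begin{proof}
Choose the $\omega_\alpha$ independently and uniformly on the circle, and write $\omega(S):=\sum_{\alpha\in S}\omega_\alpha$. Almost surely, $\omega(S)$ determines the finite set $S$. We claim that, almost surely, an equality
\[
\omega(S)+\tau\omega_\alpha=\omega(S')+\tau\omega_{\alpha'},\qquad\#S=\#S',\quad\alpha\notin S,\quad\alpha'\notin S',\quad0<\tau<1,
\]
forces $(S,\alpha)=(S',\alpha')$. This is clear if $\alpha=\alpha'$, so let $\alpha\ne\alpha'$. If $S\triangle S'$ contains some $\beta\notin\{\alpha,\alpha'\}$, the equality confines $\omega_\beta$ to a line determined by the other vectors, which has probability zero. Otherwise $\omega(S)-\omega(S')$ is $0$ or $\omega_{\alpha'}-\omega_\alpha$, which gives $\tau\in\{0,1\}$. This proves the claim.

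The breakpoints in $s$ are the same for all enumerations. Between two consecutive ones, $\Gamma_i$ consists of finitely many segments, indexed by pairs $(S,\alpha)$ such that $S$ and $S\cup\{\alpha\}$ are initial sets of a compatible enumeration. By the claim these segments are disjoint, so $\gamma$ follows one of them. By continuity, the next segment starts from the set $S\cup\{\alpha\}$. We obtain an enumeration whose initial sets are all initial sets of compatible enumerations. Such an enumeration is compatible.
\end{proof}

\begin{example}\label{ex:all}
Keep $Q,T,I$ from Example \ref{ex:main}. The controls are scalars $a_1,\dots,a_4$ and a vector $b=(b^0,b')\in\R\times\R^2$, for which we use the norm $|b|_*:=\max(|b^0|,|b'|)$. The states are $w_i=K_1a_i$, $Y_1=Y_2=K_1b$ and $Y_3=Y_4=K_cb$. With $x_i:=(-1)^i$, consider
\begin{align*}
\text{Minimize }&\int_Q(1+|x|)|b|_*+4\Big|\int_Qb^0-1\Big|-1+\sum_{i=1}^4\Big(D(a_i)+\int_Q\psi_i|a_i|\Big)\\
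\text{where }&\psi_i:=|x-x_i|+\dist(Y_i,\Gamma_i)+|Y_i^0-w_i| .
\end{align*}
\end{example}

The integrals $\int b^0$ and $\int a_i$ are final states. So this is a problem of the form \eqref{eq:problem} with ten linear scalar equations. It satisfies Definition \ref{def:ass}, and its data $A,f,g$ do not depend on $c$. As in \eqref{eq:excess}, the terms before the sum add up to at least
\begin{equation}\label{eq:source}
\Big|\int|b|_*-1\Big|+\Big|\int b^0-1\Big|+\int|x|\,|b|_* .
\end{equation}
Hence the infimum $V(c)$ is nonnegative.

\begin{proposition}[The value of the problem]\label{prop:trans}
In Example \ref{ex:all}, $V(c)=0$ if and only if $c$ is transcendental.
\end{proposition}

\begin{proof}
If $b$ vanishes outside $\{|x|<\frac12\}$ and $p=(t,x)$ satisfies $|x-x_i|<\frac12$, only one side of the cone matters, and
\begin{equation}\label{eq:sweep}
Y_i(p)=\int_{Q\cap\{\ell_i(q)<\ell_i(p)\}}b(q)\,dq .
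\end{equation}

Let $c$ be transcendental and fix $K$. Realize $J_1,\dots,J_K$ so that for each $i$ all values $\ell_i(q_\alpha)$ are distinct. By translating the realizations in time, arrange that they follow one another in all four orders. Shrink the configuration into the disc of radius $1/10$ around $(1,0)$. Let $b:=\sum e_\alpha\chi_\alpha$, where the $\chi_\alpha$ are smooth probability densities on discs around the $q_\alpha$, so small that their images under each $\ell_i$ are disjoint.

By \eqref{eq:sweep}, $Y_i(t,x_i)\in\Gamma_i$ for all $t$. The smooth function $\beta_i(t):=Y_i^0(t,x_i)$ increases from $0$ to $1-2^{-K}$ within a compact subinterval of $(0,3)$. Put $a_i:=\beta_i'(t)/(2\eps)$ on the strip $|x-x_i|<\eps$, and $a_i:=0$ elsewhere. On this strip, $w_i\to\beta_i(t)$ and $\psi_i\to0$ uniformly as $\eps\to0$. The energy thus has a limit of size $O(2^{-K})$, and $V(c)=0$.

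Conversely, take controls $(a_{k,i},b_k)$ whose energies tend to $0$. The energy is Lipschitz on bounded subsets of $L^1$. By Lemma \ref{lem:clock} and \eqref{eq:source}, we may therefore assume, after a change of size $o(1)$ in $L^1$, that each $a_{k,i}$ is a probability density and that $b_k=\rho_k\cdot(1,\Omega_k)$. Here $\rho_k$ is a probability density on $Q\cap\{|x|<\frac12\}$ and $|\Omega_k|\le1$.

Let $R_{k,i}(p):=\int_{\{\ell_i(q)<\ell_i(p)\}}\rho_k$, and let $\pi_k$ be the law of $(\Omega_k,R_{k,1},\dots,R_{k,4})$ under $\rho_k$. Along a subsequence, $\pi_k\rightharpoonup\pi$. Each coordinate $R_i$ is uniform on $[0,1]$ under $\pi_k$ and under $\pi$. So the uniformly Lipschitz paths
\[
\gamma_{k,i}(s):=\int_{\{R_i<s\}}(1,\Omega)\,d\pi_k
\]
converge uniformly to the corresponding paths $\gamma_i$ of $\pi$.

Fix $i$ and $s\in(0,1)$, and let $W_i$ be the function $W$ belonging to $a_{k,i}$. By Lemma \ref{lem:clock}, $W_i$ is uniform under $a_{k,i}$, and $\int(W_i-w_i+\psi_i)a_{k,i}\to0$. Hence there are points $p_k$ with $w_i(p_k)\to s$ and $\psi_i(p_k)\to0$. For large $k$, \eqref{eq:sweep} gives $Y_i(p_k)=\gamma_{k,i}(R_{k,i}(p_k))$. The first coordinate shows that $R_{k,i}(p_k)\to s$, and so $\gamma_i(s)\in\Gamma_i$. By Lemma \ref{lem:paths}, $\gamma_i$ is the path of an $i$-compatible enumeration.

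Let $I_{i,\alpha}$ be the open interval on which $\gamma_i$ traverses $e_\alpha$. Under $\pi$, the mean of $\Omega$ on $\{R_i\in I_{i,\alpha}\}$ is the unit vector $\omega_\alpha$. Since $|\Omega|\le1$, we have $\Omega=\omega_\alpha$ almost everywhere on this set. The intervals cover almost all of $[0,1]$ and the $\omega_\alpha$ are distinct. Thus $\{R_i\in I_{i,\alpha}\}=\{\Omega=\omega_\alpha\}$ up to null sets, for each of the four $i$. The open set $\bigcap_i\{R_i\in I_{i,\alpha}\}$ therefore has positive measure for $\pi$, and hence for $\pi_k$ when $k$ is large.

Given $\nu$, we can thus choose one $k$ and points $q_\alpha$, $\alpha\in J_\nu$, with $R_{k,i}(q_\alpha)\in I_{i,\alpha}$ for all $i$. If $\alpha<_i\beta$, then $R_{k,i}(q_\alpha)<R_{k,i}(q_\beta)$, and so $\ell_i(q_\alpha)<\ell_i(q_\beta)$. Every $J_\nu$ is therefore realizable, and $c$ is transcendental by Lemma \ref{lem:poly}.
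\end{proof}

\begin{theorem}[Arbitrarily slow convergence]\label{thm:slow}
Let $\phi$ be any positive function with $\phi(M)\to0$ as $M\to\infty$. There is a residual set of $c\in(1,\infty)$ for which Example \ref{ex:all} satisfies
\[
V_M(c)-V(c)>\phi(M)\qquad\text{for arbitrarily large }M .
\]
\end{theorem}

\begin{proof}
Fix $M$. For $|b|\le M$, the maps $c\mapsto K_cb\in L^\infty(Q)$ are equicontinuous, so $V_M$ is continuous in $c$. Hence the sets
\[
U_k:=\{c>1:V_M(c)>\phi(M)\text{ for some }M\ge k\}
\]
are open. They contain every algebraic $c$, because there $V_M(c)\ge V(c)>0$ by Proposition \ref{prop:trans}. So they are dense. The transcendental points of $\bigcap_kU_k$ form a residual set, and $V$ vanishes on it.
\end{proof}

\begin{remark}[On the remaining gaps]
We do not know whether the factor $(\log\log M)^2$ in Theorem \ref{thm:upper} is needed, and we have not optimized the exponent $1/9$. The proof of Theorem \ref{thm:lower} uses a penalty $|y-w|$ that is only Lipschitz, so smoother data may allow a better rate. Theorem \ref{thm:slow} concerns Baire category and does not determine the rate for Lebesgue-almost every speed.
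\end{remark}

\begin{thebibliography}{HKM$^+$13}

\bibitem[BR88]{BR} A.~Bressan and F.~Rampazzo. On differential systems with vector-valued impulsive controls. \emph{Boll. Un. Mat. Ital. B (7)}, 2, 1988.

\bibitem[FMV24]{FMV} G.~Fusco, M.~Motta, and R.~Vinter. Optimal impulsive control for time delay systems. arXiv:2402.11591, 2024.

\bibitem[GM80]{GM} R.~J. Gardner and P.~McMullen. On Hammer's X-ray problem. \emph{J. London Math. Soc. (2)}, 21, 1980.

\bibitem[GPS90]{GPS} J.~E. Goodman, R.~Pollack, and B.~Sturmfels. The intrinsic spread of a configuration in $\R^d$. \emph{J. Amer. Math. Soc.}, 3, 1990.

\bibitem[HKM$^+$13]{HKMRS} C.~Hoppen, Y.~Kohayakawa, C.~G. Moreira, B.~R\'ath, and R.~M. Sampaio. Limits of permutation sequences. \emph{J. Combin. Theory Ser. B}, 103, 2013.

\bibitem[Kam20]{K} M.~Kampschulte. A space-time relaxation for $L^1$ optimal control problems. arXiv:2003.05298, 2020.

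\bibitem[KR99]{KR} M.~Kru\v{z}\'ik and T.~Roub\'i\v{c}ek. Optimization problems with concentration and oscillation effects: relaxation theory and numerical approximation. \emph{Numer. Funct. Anal. Optim.}, 20, 1999.

\bibitem[Mat99]{Ma} J.~Matou\v{s}ek. \emph{Geometric Discrepancy}. Springer, 1999.

\bibitem[Mn\"e88]{Mn} N.~E. Mn\"ev. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math. 1346. Springer, 1988.

\bibitem[Ped97]{P} P.~Pedregal. \emph{Parametrized Measures and Variational Principles}. Birkh\"auser, 1997.

\bibitem[Ric57]{Ric} H.~Richter. Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl. Deutsch. Ges. Versicherungsmath.}, 3, 1957.

\bibitem[Ris65]{Ri} R.~W. Rishel. An extended Pontryagin principle for control systems whose control laws contain measures. \emph{J. SIAM Control}, 3, 1965.

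\bibitem[TVZ17]{TVZ} P.~Trautmann, B.~Vexler, and A.~Zlotnik. Finite element error analysis for measure-valued optimal control problems governed by a 1D wave equation with variable coefficients. arXiv:1702.00362, 2017.

\bibitem[War65]{W} J.~Warga. Variational problems with unbounded controls. \emph{J. SIAM Control}, 3, 1965.

\end{thebibliography}

\end{document}
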